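\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the linear convergence of the Collatz method
for primitive dual number matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhang proved that the Collatz method of Qi and Cui converges
R-linearly for a dual number matrix with primitive standard part, when it is
started from a positive real vector. Their proof rests on entrywise estimates
for sums of products of Jordan blocks. In this paper, we give a short proof that
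needs no such estimates. After the dual Perron projection is subtracted, the
error is governed by the powers of a single dual number matrix, and these are
read off from the powers of a real block triangular matrix. The proof allows any
dual starting vector with positive standard part. It gives every rate
$\eta\in(\sigma,1)$, for both the eigenvalue and the eigenvector, where $\sigma$
is the ratio of the second largest to the largest eigenvalue modulus of the
standard part.
\end{abstract}

\begin{keyword}
Dual numbers \sep primitive matrices \sep Perron eigenpair \sep Collatz method
\sep deflation \sep linear convergence
\MSC[2020] 15A18 \sep 15B48 \sep 65F15
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Matrices over the dual numbers are used in robotics \cite{GL}, in kinematics
\cite{Ang}, and in models of Markov chains with perturbed transition
probabilities \cite{QC}. Their spectral theory has some unfamiliar features. For
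instance, a square dual number matrix can have no eigenvalue, or infinitely many
\cite{QCJordan}. Qi and Cui \cite{QC} showed that $A=A_s+A_d\varepsilon$ does
have a Perron eigenpair when its standard part $A_s$ is primitive, and they
adapted the Collatz method to compute it. They proved convergence for the
standard parts of the resulting eigenvalue estimates, and asked when, and how
fast, the full dual estimates converge.

Chen and Zhang \cite{CZ} answered this question. They first proved that
$A^k\to O$ exactly when the spectral radius of $A_s$ is less than one. Their
main result \cite[Theorem 3]{CZ} is that, for primitive $A_s$ and a positive
real starting vector, the gap between the upper and lower Collatz estimates
tends to zero R-linearly. Their rate is $\sqrt{\sigma}$, where $\sigma$ is the
ratio of the second largest to the largest eigenvalue modulus of $A_s$. The
proof puts $A_s$ in Jordan form, expands the dual part of a power as a sum of
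products of Jordan blocks, estimates three families of blocks entry by entry,
and ends with a separate lemma on dual quotients.

The other closely related work is that of Yang, Qi and Cui \cite{YQC}. Under a
dominance assumption, they prove linear convergence of the power method for
non-Hermitian dual quaternion matrices, a class that includes dual number
matrices. They start from the Jordan form of the standard part, solve Sylvester
equations to obtain a block diagonal form of the dual matrix, and then bound the
powers of each perturbed Jordan block by a polynomial times a geometric
sequence.

In this paper, we prove the theorem of Chen and Zhang without a normal form and
without expanding the dual part of any power. Let $\lambda$ be the Perron
eigenvalue of a primitive $A$, and let $\x$ and $\y$ be right and left
\emph{dual} Perron vectors with $\y^T\x=1$. The proof consists of two
identities:
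\[
(\lambda^{-1}A)^k=\x\y^T+N^k,\qquad
\begin{bmatrix}N_s&N_d\\ O&N_s\end{bmatrix}^k
=\begin{bmatrix}(N^k)_s&(N^k)_d\\ O&(N^k)_s\end{bmatrix},
\]
where $N=\lambda^{-1}A-\x\y^T$ and $k\ge1$. The first says that the error is a
power of $N$. The second says that this power decays at the rate given by the
spectral radius of $N_s$, which is $\sigma$. We obtain every rate
$\eta\in(\sigma,1)$, from any dual starting vector with positive standard part.
The only results we quote without proof are two textbook facts about real
matrices.

Both identities are classical. The first is the rank-one deflation used to prove
Perron's limit theorem for real matrices \cite[Section 8.2]{HJ}. The second is
the usual real representation of dual numbers, also familiar from the theory of
Fr\'echet derivatives of matrix functions \cite[Chapter 3]{Hig}. The scaling by
$\lambda^{-1}$ and the reduction to quotients of consecutive iterates follow
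\cite{CZ}. The block form in \cite[Corollary 3.5]{YQC} also splits off the
dominant dual eigenvalue, and in view of the estimates there we do not claim the
improvement on $\sqrt\sigma$ as new. Our contribution is the observation that
the two identities together replace all the Jordan block estimates.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation
and constructs the Perron vectors. Section~\ref{sec:powers} treats powers of a
dual number matrix. Section~\ref{sec:collatz} proves the convergence theorem and
shows that $\eta=\sigma$ is not admissible in general.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section collects the dual arithmetic and the Perron theory that we need.

\subsection{Dual Numbers}

The \textbf{dual numbers} $a=a_s+a_d\varepsilon$, with $a_s,a_d\in\R$ and
$\varepsilon^2=0$, form a commutative ring $\D$. We call $a_s$ the
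\textbf{standard part} and $a_d$ the \textbf{dual part}, and use the same
subscripts for vectors and matrices. The ring is totally ordered by comparing
standard parts first and dual parts second. If $a_s\neq0$, then $a$ has the
inverse
\begin{equation}\label{eq:inverse}
a^{-1}=a_s^{-1}-a_da_s^{-2}\varepsilon .
\end{equation}
For $\z\in\D^n$ with $\z_s\ne\mathbf 0$, the dual $2$-norm is
\begin{equation}\label{eq:norm}
\|\z\|_2=\|\z_s\|_2+\frac{\z_s^T\z_d}{\|\z_s\|_2}\,\varepsilon .
\end{equation}
It satisfies $\|c\z\|_2=c\|\z\|_2$ for every $c\in\D$ with $c_s>0$.

Limits and bounds for dual numbers, vectors and matrices always refer to both
parts of every entry. Thus $a_k=\bigO(\eta^k)$ means that, for some constant
$\Delta$, both $|(a_k)_s|$ and $|(a_k)_d|$ are at most $\Delta\eta^k$ for all
$k$. The product of a bounded sequence and an $\bigO(\eta^k)$ sequence is again
$\bigO(\eta^k)$. We write $O$ for a zero matrix and $\rho(T)$ for the spectral
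radius of a real matrix $T$. A real vector or matrix is \textbf{positive} if all
its entries are.

\subsection{Perron Eigenpair of a Primitive Dual Number Matrix}

\begin{definition}
A real square matrix is \textbf{primitive} if it is nonnegative and one of its
powers is positive. A matrix $A=A_s+A_d\varepsilon\in\D^{n\times n}$ is
\textbf{primitive} if $A_s$ is. No condition is placed on $A_d$.
\end{definition}

We use two facts about a real square matrix $T$; see
\cite[Theorem 5.6.12 and Sections 8.4--8.5]{HJ}.
\begin{itemize}
\item[(F1)] $T^k\to O$ if and only if $\rho(T)<1$.
\item[(F2)] (Perron--Frobenius) If $T$ is primitive, then $\rho(T)$ is a
positive, algebraically simple eigenvalue with positive right and left
eigenvectors, and all other eigenvalues have smaller modulus.
\end{itemize}
For a primitive $A\in\D^{n\times n}$, put $\lambda_s=\rho(A_s)$ and
\[
\sigma=\max\{|\mu|/\lambda_s:\ \mu\text{ is an eigenvalue of }A_s,\
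\mu\ne\lambda_s\},
\]
with $\sigma=0$ if $n=1$. By (F2), $\sigma<1$.

The next lemma is due to Qi and Cui \cite[Section 4]{QC}. We include the proof
to keep the argument self-contained.

\begin{lemma}\label{lem:perron}
Let $A\in\D^{n\times n}$ be primitive. There are a dual number
$\lambda=\lambda_s+\lambda_d\varepsilon$ with $\lambda_s=\rho(A_s)$ and vectors
$\x,\y\in\D^n$ with positive standard parts such that
\begin{equation}\label{eq:perron}
A\x=\lambda\x,\qquad \y^TA=\lambda\y^T,\qquad \y^T\x=1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\x_s$ and $\y_s$ be the positive right and left eigenvectors of $A_s$ from
(F2). The equation $A\x=\lambda\x$ reduces to
\[
(A_s-\lambda_sI)\x_d=(\lambda_dI-A_d)\x_s .
\]
Since $\lambda_s$ is simple, the range of $A_s-\lambda_sI$ is the hyperplane
$\y_s^\perp$. So a solution $\x_d$ exists exactly when
$\lambda_d=\y_s^TA_d\x_s/\y_s^T\x_s$. The same argument for $A^T$ gives the same
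$\lambda_d$ and a left eigenvector $\y$. Finally, $\y^T\x$ has positive standard
part, so we may divide $\y$ by it.
\end{proof}

The number $\lambda$ is the \textbf{Perron eigenvalue} of $A$, and $\x$ and $\y$
are right and left \textbf{Perron vectors}.

\section{Convergence of Powers of a Dual Number Matrix}\label{sec:powers}

The first assertion below is \cite[Theorem 2]{CZ}. It follows at once from the
real representation of a dual number matrix.

\begin{theorem}\label{thm:powers}
Let $N\in\D^{n\times n}$. Then $N^k\to O$ if and only if $\rho(N_s)<1$.
Moreover, $N^k=\bigO(\eta^k)$ for every real $\eta>\rho(N_s)$.
\end{theorem}

\begin{proof}
The rule $(MN)_d=M_sN_d+M_dN_s$ says that the map
\[
N\longmapsto\widehat N=\begin{bmatrix}N_s&N_d\\ O&N_s\end{bmatrix}
\in\R^{2n\times 2n}
\]
preserves products. Hence the blocks of $\widehat N^{\,k}$ display the two parts
of $N^k$. As $\widehat N$ is block triangular, $\rho(\widehat N)=\rho(N_s)$, and
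(F1) gives the first assertion. Applying it to $N/\eta$ gives the second.
\end{proof}

\section{Convergence Analysis of the Collatz Method}\label{sec:collatz}

Let $A\in\D^{n\times n}$ be primitive, and let $\x^{(0)}\in\D^n$ have positive
standard part. For $k=0,1,2,\ldots$, the Collatz method \cite{QC} computes
\begin{equation}\label{eq:collatz}
\x^{(k+1)}=\frac{A\x^{(k)}}{\|A\x^{(k)}\|_2},\qquad
\underline\lambda_k=\min_i\frac{(A\x^{(k)})_i}{x^{(k)}_i},\qquad
\overline\lambda_k=\max_i\frac{(A\x^{(k)})_i}{x^{(k)}_i}.
\end{equation}
A primitive matrix has no zero row. Hence every iterate has positive standard
part, and all the divisions are defined. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A\in\D^{n\times n}$ be primitive, with Perron eigenvalue $\lambda$ and right
Perron vector $\x$, and let $\x^{(0)}\in\D^n$ have positive standard part. For
every $\eta\in(\sigma,1)$, the sequences \eqref{eq:collatz} satisfy
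\[
\underline\lambda_k=\lambda+\bigO(\eta^k),\qquad
\overline\lambda_k=\lambda+\bigO(\eta^k),\qquad
\x^{(k)}=\frac{\x}{\|\x\|_2}+\bigO(\eta^k).
\]
In particular, there is a constant $\Delta>0$, depending on $A$, $\x^{(0)}$ and
$\eta$, such that the standard and dual parts of
$\overline\lambda_k-\underline\lambda_k$ have absolute value at most
$\Delta\eta^k$ for all $k$.
\end{theorem}

\begin{proof}
Take $\y$ as in Lemma~\ref{lem:perron} and put $N=\lambda^{-1}A-\x\y^T$. By
\eqref{eq:perron}, we have $N\x=\mathbf 0$, $\y^TN=\mathbf 0^T$ and
$(\x\y^T)^2=\x\y^T$. Therefore
\begin{equation}\label{eq:deflation}
(\lambda^{-1}A)^k=\x\y^T+N^k\qquad(k\ge1).
\end{equation}
The real matrix $N_s=A_s/\lambda_s-\x_s\y_s^T$ annihilates $\x_s$ and agrees
with $A_s/\lambda_s$ on the invariant complement $\y_s^\perp$. So its
eigenvalues are those of $A_s/\lambda_s$, with the simple eigenvalue $1$
replaced by $0$, and $\rho(N_s)=\sigma$. By \eqref{eq:deflation} and
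Theorem~\ref{thm:powers},
\begin{equation}\label{eq:u}
\uu^{(k)}:=(\lambda^{-1}A)^k\x^{(0)}=c\,\x+\bigO(\eta^k),
\end{equation}
where $c=\y^T\x^{(0)}$ has positive standard part.

By \eqref{eq:collatz}, $\x^{(k)}$ is $\uu^{(k)}$ times a dual number with
positive standard part. This factor cancels in the Collatz quotients, so
\[
\frac{(A\x^{(k)})_i}{x^{(k)}_i}-\lambda
=\lambda\,\frac{u^{(k+1)}_i-u^{(k)}_i}{u^{(k)}_i}\qquad(i=1,\ldots,n).
\]
By \eqref{eq:u}, the numerator is $\bigO(\eta^k)$. The denominator tends to
$c\,x_i$, which has positive standard part, so its inverse is bounded by
\eqref{eq:inverse}. Thus all $n$ quotients equal $\lambda+\bigO(\eta^k)$, and
$\underline\lambda_k$ and $\overline\lambda_k$ are among them.

Finally, $\x^{(k)}=\uu^{(k)}/\|\uu^{(k)}\|_2$ for $k\ge1$. By \eqref{eq:inverse}
and \eqref{eq:norm}, the map $\z\mapsto\z/\|\z\|_2$ is a smooth function of
$(\z_s,\z_d)$ near $c\,\x$, and it sends $c\,\x$ to $\x/\|\x\|_2$. So
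\eqref{eq:u} also gives the estimate for $\x^{(k)}$.
\end{proof}

Taking $\x^{(0)}$ real gives \cite[Theorem 3]{CZ}, and the explicit rate
$\sqrt\sigma$ is recovered as well. If $\sigma>0$, choose
$\eta=\sqrt\sigma\in(\sigma,1)$. If $\sigma=0$, then the $2n\times2n$ matrix
$\widehat N$ is nilpotent, so $\uu^{(k)}=c\,\x$ and
$\underline\lambda_k=\overline\lambda_k=\lambda$ for all $k\ge2n$.

The saving over \cite{CZ} comes from the choice of projection. There the real
matrix $\x_s\y_s^T$ is subtracted from $(\lambda^{-1}A)^k$. The remainder tends
to an infinitesimal matrix $C\varepsilon$, in general nonzero, which has to be
constructed by summing series of Jordan blocks and whose tails must then be
estimated. Subtracting the dual projection $\x\y^T$ removes this term in
advance, since $C=\x_d\y_s^T+\x_s\y_d^T$.

The range of $\eta$ in Theorem~\ref{thm:main} cannot be extended to
$\eta=\sigma$, even when $A_s$ is symmetric and positive.

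\begin{example}\label{ex:sharp}
Let $0<\sigma<1$ and $\mu=\sigma+\varepsilon$, and take
\[
A=\frac12\begin{bmatrix}1+\mu&1-\mu\\ 1-\mu&1+\mu\end{bmatrix},\qquad
\x^{(0)}=\begin{bmatrix}3\\1\end{bmatrix}.
\]
The eigenvalues of $A_s$ are $1$ and $\sigma$, and $\lambda=1$. We have
$\uu^{(k)}=(2+\mu^k,\,2-\mu^k)^T$, whence
\[
\overline\lambda_k-\underline\lambda_k=\frac{4(1-\mu)\mu^k}{4-\mu^{2k}} .
\]
Since $\mu^k=\sigma^k+k\sigma^{k-1}\varepsilon$, the dual part of this gap is
asymptotic to $(1-\sigma)k\sigma^{k-1}$, which is not $\bigO(\sigma^k)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The real block representation shows that the decay of the powers of a dual
number matrix is decided by its standard part (Theorem~\ref{thm:powers}). One
deflation step then gives R-linear convergence of the Collatz method to the
Perron eigenpair, for every primitive dual number matrix and every starting
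vector with positive standard part (Theorem~\ref{thm:main}). Every rate
$\eta\in(\sigma,1)$ is admissible, while $\eta=\sigma$ can fail
(Example~\ref{ex:sharp}).

\end{document}
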